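# Asymmetry and Randomization in Task Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized on-line algorithms achieve competitive ratio $O(\log^2 n)$ against an oblivious adversary in every task system with $n$ states and symmetric transition costs. We ask which task systems admit a polylogarithmic ratio when the costs need only satisfy the triangle inequality. The answer is given by the cycle offset ratio $\psi$, which Borodin, Linial and Saks introduced as a loss factor in the analysis of a deterministic algorithm.

It is shown that the randomized competitive ratio of *every* task system with $n\ge2$ states lies between $\frac12\sqrt\psi$ and $O(\psi\log^2 n)$. Both bounds are attained up to constant factors. The lower bound is attained by the one-way cycle, whose ratio is $\Theta(\sqrt n)$. The upper bound is attained, for fixed $\epsilon>0$ and large $n$, at every integer $\psi\le n^{1-\epsilon}$. Finally, the cycle with forward step cost 1 and backward step cost $b\in[1,n-1]$ is shown to have ratio $\min(b,\sqrt n)$ up to polylogarithmic factors, and $\Theta(\sqrt n)$ when $b\ge\sqrt n\ln n$.

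## 1. Introduction

A change in the configuration of a system is often easier to make than to undo. A rotating drum reaches the next sector at once, but needs almost a full turn to reach the previous one. Some asymmetries are harmless: if a machine is costly to start and free to stop, we may charge half of the cost to each operation and forget the difference. Others cannot be removed by such accounting. We show that this distinction determines whether randomized on-line algorithms can perform about as well as they do with symmetric costs.

We use the model of Borodin, Linial and Saks [2]. A *task system* $(S,d)$ has $n\ge 2$ states and transition costs $d(x,y)$, which vanish for $x=y$, are positive otherwise, and obey the triangle inequality. It is *metrical* if $d$ is symmetric. A *task* is a function $T:S\to[0,\infty]$ with at least one finite value. A *schedule* $\sigma$ for $\mathbf T=T^1\cdots T^m$ starts in a given state $\sigma(0)$ and processes $T^i$ in state $\sigma(i)$. Its cost is the sum of
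$$P(\sigma)=\sum_i T^i(\sigma(i))\qquad\text{and}\qquad M(\sigma)=\sum_i d(\sigma(i-1),\sigma(i)).$$
An on-line algorithm must choose $\sigma(i)$ before it sees $T^{i+1}$.

Throughout, the adversary is oblivious: the tasks do not depend on the random choices of the algorithm. A randomized on-line algorithm is $(\alpha,\beta)$-*competitive* if, for some constant $K$, its expected cost is at most $\alpha P(\sigma)+\beta M(\sigma)+K$ for every $\mathbf T$ and every schedule $\sigma$ for $\mathbf T$. The *randomized competitive ratio* $\bar w(S,d)$ is the infimum of the $w$ for which a $(w,w)$-competitive algorithm exists.

It was suggested in [2] that $\bar w(S,d)=O(\log n)$ for all task systems. For metrical systems the extreme values are now known. Bubeck, Cohen, Lee and Lee [4] proved an upper bound of $O(\log^2 n)$. Bubeck, Coester and Rabani [3] showed that some metrics require $\Omega(\log^2 n)$ and that all require $\Omega(\log n)$. This leaves a question that we have not seen raised: *exactly which task systems have a polylogarithmic randomized ratio?*

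The *cycle offset ratio* [2] is
$$\psi(d)=\max\ \frac{\sum_{i=1}^k d(s_i,s_{i-1})}{\sum_{i=1}^k d(s_{i-1},s_i)},$$
where the maximum is over nonconstant closed walks $s_0,s_1,\dots,s_k=s_0$. It lies between 1 and $n-1$. It entered the subject through the deterministic upper bound $(2n-1)\psi(d)$ of [2], whose authors expected that $O(n)$ could be achieved regardless of $\psi$. It also occurs in the analysis of on-line algorithms based on random walks [6, 11]. Our main result is that, for randomized algorithms, a large cycle offset ratio is an obstruction in every system that has one.

**THEOREM 1.1.** *For every task system $(S,d)$ with $n$ states,*
$$\tfrac12\sqrt{\psi(d)}\ \le\ \bar w(S,d)\ \le\ O(\psi(d)\log^2 n).$$

Thus a family of task systems has polylogarithmic ratio if and only if $\psi$ is polylogarithmic. Equivalently (Proposition 3.1), a change of accounting must make its costs symmetric to within a polylogarithmic factor.

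The upper bound in Theorem 1.1 follows at once from [4]. The contributions here are the lower bound and the fact that neither bound can be improved. The square root arises from a trade-off between the two parts of the off-line cost.

**THEOREM 1.2.** *Let $(S,d)$ be a task system with $n$ states, and write $\psi=\psi(d)$.*

(i) *Every $(\alpha,\beta)$-competitive algorithm with $\alpha\ge1$ satisfies $4\alpha(\beta-1)\ge\psi+1$.*

(ii) *There is an $(O(\log^2n),\,O(\psi\log^2 n))$-competitive algorithm.*

(iii) *The task system on $S\times S$ in which the transition costs of the two coordinates are added has randomized ratio between $\psi/4$ and $O(\psi\log^2n)$.*

So $\psi$ determines, up to polylogarithmic factors, both the best $\beta$ compatible with a polylogarithmic $\alpha$ and the ratio of two copies of the system. One might therefore expect the square root in Theorem 1.1 to be removable. It is not.

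For $n\ge3$ and $1\le b\le n-1$, let $C(n,b)$ be the system on $\mathbb Z_n$ in which a forward step $x\to x+1$ costs 1, a backward step costs $b$, and $d$ is the shortest path distance. Reversing a path multiplies its cost by at most $b$, with equality for a full forward turn, so $\psi=b$. For $b=n-1$ a backward step is no cheaper than going around, and we have the *one-way cycle*.

**THEOREM 1.3.** *For $n\ge3$ and $1\le b\le n-1$,*
$$\frac14\min\Big\{\frac{b+1}{1+\ln(b+1)},\ \sqrt n\Big\}\ \le\ \bar w(C(n,b))\ \le\ O\Big(\min\Big\{b\log^2n,\ \sqrt n+\frac nb\Big\}\Big).$$
*In particular, $\bar w(C(n,b))=\Theta(\sqrt n)$ for $b\ge\sqrt n\ln n$, and the one-way cycle has ratio $\Theta(\sqrt\psi)$.*

Up to polylogarithmic factors, the ratio grows with the cost of reversing until that cost reaches $\sqrt n$, and then stops growing. Taking $b=n^\gamma$ with $\frac12<\gamma<1$ shows that every exponent of $\psi$ strictly between $\frac12$ and 1 occurs. At the other extreme, the two factors in the upper bound of Theorem 1.1 can be forced simultaneously.

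**THEOREM 1.4.** *There is a constant $C$ such that, for all integers $k\ge1$ and $n\ge Ck$, some task system with $n$ states has $\psi=k$ and randomized ratio $\Omega(k\log^2(n/k))$.*

For fixed $\epsilon>0$ and $k\le n^{1-\epsilon}$, this is $\Omega(\psi\log^2 n)$.

Section 2 proves the lower bounds of Theorems 1.1 and 1.2, and Section 3 proves their upper bounds. Section 4 gives the algorithm for cycles, which makes a random choice among nearly oblivious algorithms. Section 5 completes the proof of Theorem 1.3, and Section 6 proves Theorem 1.4. Section 7 discusses related work and what remains open.

## 2. Fickle Taskmasters and a Lower Bound

Write $D(x,y)=d(x,y)+d(y,x)$ for the cost of a round trip. The task that is 0 at $v$ and infinite elsewhere is said to *force* $v$.

A *trial from* $u$ is a discrete probability distribution on finite task sequences with initial state $u$. Each sequence ends with a forcing task and comes with a *reference schedule*. The *value* of the trial is the infimum of the expected costs of deterministic on-line algorithms on it. We use Yao's principle [12] in the following form.

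**LEMMA 2.1.** *Let $U\subseteq S$ be nonempty. Suppose that from each $u\in U$ there is a trial that always ends in $U$, has value at least $a$, and whose reference schedule satisfies $\mathbb EP\le p$ and $\mathbb EM\le m$. Then every $(\alpha,\beta)$-competitive algorithm satisfies $a\le\alpha p+\beta m$.*

PROOF. Force a state of $U$ and then run $N$ trials with fresh randomness, each from the state where the previous one ended. Condition on the random choices of the algorithm and on the earlier trials. The algorithm then acts on the current trial as a deterministic on-line algorithm started in the correct state. Hence its total expected cost is at least $Na$. Comparison with the concatenated reference schedules gives $Na\le N(\alpha p+\beta m)+O(1)$. Let $N$ tend to infinity. □

The same conditioning shows that lower bounds on values add when trials are concatenated.

The *fickle taskmaster* encourages the scheduler to advance and then, occasionally, calls it back. For distinct states $u,v$ and $0<q\le1$, its trial from $u$ consists of three tasks:

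1. a task that costs $qD(u,v)$ at $u$, costs 0 at $v$, and is infinite elsewhere;
2. a task that forces $u$ with probability $q$, and forces $v$ otherwise;
3. a task that forces $v$.

PROOF OF THEOREM 1.2(i). An algorithm that processes the first task at $u$ pays $qD(u,v)$ and must later move to $v$. An algorithm that processes it at $v$ pays $d(u,v)$, and with probability $q$ also makes a round trip to $u$. So the value is at least $d(u,v)+qD(u,v)$.

The reference schedule processes the first task in the state forced by the second. It has $M=d(u,v)$ and $\mathbb EP=q^2D(u,v)$.

Choose a closed walk $s_0,\dots,s_k=s_0$ attaining $\psi$, with consecutive states distinct. Put $L=\sum_i d(s_{i-1},s_i)$, so that $\sum_iD(s_{i-1},s_i)=(\psi+1)L$. Concatenating the trials for the pairs $(s_{i-1},s_i)$ gives a trial from $s_0$ to $s_0$. By Lemma 2.1,
$$L+q(\psi+1)L\ \le\ \alpha q^2(\psi+1)L+\beta L .$$
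Taking $q=1/(2\alpha)$ gives $\beta-1\ge(\psi+1)/(4\alpha)$. □

With $\alpha=\beta$ we obtain $4\bar w^2\ge\psi+1$, which proves the lower bound of Theorem 1.1.

*Remark.* The first task poses a rent-or-buy problem of the kind studied in [7]. The off-line schedule pays the rent only when the recall comes, while the on-line algorithm must either always pay it or risk the round trip. In a symmetric system the gain is swamped by the cost $d(u,v)$ of advancing. Along a walk with large offset it is not.

PROOF OF THE LOWER BOUND IN THEOREM 1.2(iii). From $(u,u)$, issue a task that is 0 at $(u,v)$ and $(v,u)$ and infinite elsewhere. Then force one of these two states, chosen uniformly, and finally force $(v,v)$. The reference schedule pays $2d(u,v)$. An on-line algorithm guesses wrongly with probability $\frac12$, so it pays $2d(u,v)+\frac12D(u,v)$ in expectation. Summing along the same closed walk, Lemma 2.1 shows that the ratio is at least $1+(\psi+1)/4$. □

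## 3. Nearly Symmetric Task Systems

Let $\Delta=\max d(x,y)$. For upper bounds we may assume that all tasks are finite. To see this, replace $T$ by $T'=\min\{T,\ \min_sT(s)+2\Delta\}$. When an algorithm for the new tasks chooses a state where $T'<T$, make a round trip to a minimizer of $T$ and process the task there. This costs no more than the algorithm pays on the new tasks, and the replacement increases the cost of no off-line schedule.

PROOF OF THEOREM 1.2(ii). The function $D$ is a metric. By [4], every metrical task system with $n$ states has an $O(\log^2n)$-competitive randomized algorithm. Run that algorithm for $(S,D)$. Since $d\le D$, its true cost is at most its cost in $(S,D)$.

Any schedule $\sigma$ can be closed up by one more transition. By the definition of $\psi$, its transition cost in $(S,D)$ is therefore at most $(\psi+1)M(\sigma)+\psi\Delta$. Its processing cost is unchanged, and the claim follows. □

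This gives the upper bound of Theorem 1.1 and the bound $O(b\log^2n)$ of Theorem 1.3. It also completes Theorem 1.2(iii), because a closed walk in $S\times S$ projects to two closed walks in $S$, so its offset is at most $\psi$.

To interpret these results, let $\phi:S\to\mathbb R$ and put $d_\phi(x,y)=d(x,y)+\phi(x)-\phi(y)$. Replacing $d$ by $d_\phi$ changes the cost of every schedule by a bounded amount, so it is only a change of accounting. The following is a standard consequence of shortest path duality.

**PROPOSITION 3.1.** *For $K\ge1$, we have $\psi(d)\le K$ if and only if some $\phi$ satisfies $d_\phi(y,x)\le K\,d_\phi(x,y)$ for all $x,y$.*

PROOF. Given $\phi$, sum the inequality along a closed walk. Conversely, if $\psi(d)\le K$, the lengths $\lambda(x,y)=Kd(x,y)-d(y,x)$ admit no negative cycle. Let $\pi(x)$ be the least $\lambda$-length of a walk ending at $x$, and set $\phi=\pi/(K+1)$. Then
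$$Kd_\phi(x,y)-d_\phi(y,x)=\lambda(x,y)+\pi(x)-\pi(y)\ge0.\qquad\square$$

In particular, every task system with randomized ratio $w$ is symmetric to within a factor $4w^2$, after a change of accounting.

## 4. An $O(\sqrt n)$-Competitive Algorithm for the One-Way Cycle

On the one-way cycle, Section 3 gives only $O(n\log^2n)$. Nor can a deterministic algorithm beat $n$. The cruel taskmaster of [2], charging 1 at the algorithm's current state, makes it pay at least 1 per task, while some fixed state receives at most a fraction $1/n$ of the charges. We prove the following.

**THEOREM 4.1.** *For every integer $1\le\ell\le n$, the system $C(n,b)$ has a*
$$\big(64\,\ell,\ \ 128\,n/\ell+64\,n/b\big)\text{-competitive algorithm.}$$

The choice $\ell=\lceil\sqrt n\rceil$ gives the remaining upper bound of Theorem 1.3. For $b=n-1$ we get $\alpha\beta=O(\psi)$ for every $\ell$, so the trade-off of Theorem 1.2(i) is tight, up to a constant factor, throughout this range.

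The idea is that an off-line schedule that moves only forward cannot let a sweep pass it without paying. It can stay ahead of a sweep of length $\ell$ only by leaving the region swept. We therefore run a sweep in each region, and use randomization only to choose the region.

*Blocks and sweepers.* Cut the cycle into $N=\lfloor n/\ell\rfloor$ *blocks* of consecutive states, each of size between $\ell$ and $2\ell$. Rotate this partition uniformly at random. Each edge of the cycle is then one of the $N$ *cut edges* with probability $N/n\le1/\ell$. Index the blocks cyclically by $\mathbb Z_N$, and let $\operatorname{dist}$ be the undirected distance on $\mathbb Z_N$.

We work in continuous time, with $T^i(s)$ charged as a rate during $[i,i+1)$. By Lemma 3.1 of [2], an on-line algorithm in continuous time can be converted to an ordinary one with no increase in cost. We apply this conversion for each outcome of the random choices.

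In each block we simulate a *sweeper*, which is a periodic nearly oblivious algorithm in the sense of [2]. It visits the states of its block in forward order and leaves each one when it has incurred processing cost $n/\ell$ there. On leaving the last state it has completed a *sweep*. It then sounds an *alarm* and starts again at the first state.

Order simultaneous alarms by block index. This gives a finite sequence of alarms $j_1,j_2,\dots,j_r\in\mathbb Z_N$ that depends only on the tasks and the rotation.

*Choosing a block.* A *route* is a sequence $z_1,\dots,z_r\in\mathbb Z_N$. An index $i$ with $z_i=j_i$ is a *hit*. The cost of a route is its number of hits plus $\sum_{i\ge2}\operatorname{dist}(z_{i-1},z_i)$. Let $g^*$ be the least cost of a route. Then $g^*=\min_j g_r(j)$, where
$$g_0=0,\qquad g_i(j)=\min_{y}\big\{g_{i-1}(y)+[y=j_i]+\operatorname{dist}(y,j)\big\}.\tag{4.1}$$
Here the bracket is 1 if its condition holds and 0 otherwise.

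Write $g$ for the current function $g_i$. Call a block *low* if no adjacent block has a smaller value of $g$. The algorithm is as follows.

> Pick a low block $j$ with probability proportional to $2^{-g(j)}$. Join its sweeper and follow it until it sounds an alarm. After $g$ has been updated for that alarm, pick again.

The analysis rests on two lemmas. Both hold for each fixed rotation. Given a schedule $\sigma$, expand each of its transitions into the single steps of a shortest path. Let $X$ be the number of steps across cut edges and $Y$ the number of backward steps.

**LEMMA 4.2.** *The expected number of picks is at most $16(g^*+\log_2N)+2$.*

**LEMMA 4.3.** *For every schedule $\sigma$, we have $g^*\le \ell P(\sigma)/n+2X+Y$.*

PROOF OF THEOREM 4.1. Between one pick and the next (or the end of the input), the algorithm follows part of a single sweep. It pays at most $n$ to join the sweeper, at most $n$ for forward steps, and at most $2\ell\cdot n/\ell$ for processing. So each pick costs at most $4n$.

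Every step of $\sigma$ costs at least 1, so averaging over the rotation gives $\mathbb EX\le M(\sigma)/\ell$. Also $Y\le M(\sigma)/b$. By the lemmas, the expected cost is at most
$$64n\Big(\frac{\ell}{n}P(\sigma)+\frac{2}{\ell}M(\sigma)+\frac1bM(\sigma)\Big)+O(n\log n).\qquad\square$$

PROOF OF LEMMA 4.2. By (4.1), $g$ is integer valued and differs by at most 1 on adjacent blocks. It follows from (4.1) that an alarm at $j$ changes no value other than $g(j)$. It raises $g(j)$ by 1 if $j$ is low, and otherwise leaves it unchanged. In particular, a low block stays low until its own next alarm.

Give block $j$ the weight $2^{-g(j)}$, and let $Z$ be the total weight. Then $Z$ starts at $N$, never increases, and is at least $2^{-g^*}$ at the end.

We claim that the low blocks always carry weight at least $Z/3$. From any block, move repeatedly to a neighbor with smaller $g$ until a low block is reached. Each move lowers $g$ by exactly 1, so the path never turns back. Hence a low block $j$ is reached in exactly $h\ge1$ moves from at most two blocks, each of weight $2^{-h}2^{-g(j)}$. The claim follows from $1+2\sum_{h\ge1}2^{-h}=3$.

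At the moment of a pick, order the low blocks by their next alarms, putting those with no further alarm last. Call the pick *good* if the chosen block and its predecessors in this order carry at least half of the low weight. The choices that are not good form an initial segment with less than half of that weight. Since the alarms do not depend on the picks, each pick is good with probability at least $\frac12$, given all earlier picks. The expected number of picks is thus at most twice the expected number of good picks.

Suppose that a good pick is followed by another pick. In between, the chosen block and all its predecessors have sounded alarms while low, so their weights have at least halved. Hence $Z$ has lost at least a fraction $\frac12\cdot\frac12\cdot\frac13=\frac1{12}$ of its value. Since $(12/11)^8>2$, there are at most $8(g^*+\log_2N)+1$ good picks. □

PROOF OF LEMMA 4.3. Regard $\sigma$ as a function of continuous time. Let $z_i$ be the block it occupies just before the time of the $i$th alarm. This route travels a total distance of at most $X$, so it suffices to show that it has at most $\ell P(\sigma)/n+X+Y$ hits.

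Call a step of $\sigma$ *marked* if it is backward or crosses a cut edge. For each hit, consider the sweep that ends with the corresponding alarm.

*Case 1. A marked step occurs strictly inside the time interval of the sweep.* Charge the hit to the last such step. No cut edge is crossed between this step and the alarm, so the step ends in the block of the sweep. The step therefore determines the block. Since sweeps of one block do not overlap, it also determines the sweep. So there are at most $X+Y$ hits of this kind.

*Case 2. No such step occurs.* Then, throughout the sweep, $\sigma$ stays in the block and never moves backward. Number the states of the block $1,\dots,k$, and let the sweeper occupy state $h$ during $[t_{h-1},t_h)$. Let $h$ be least such that $\sigma(t)\le h$ for all $t\in[t_0,t_h)$; the value $k$ has this property.

If $h>1$, then by minimality $\sigma(t)\ge h$ at some time $t\in[t_0,t_{h-1})$. Hence, whether or not $h>1$, the schedule is in state $h$ during all of $[t_{h-1},t_h)$. It pays the same processing cost $n/\ell$ there as the sweeper does.

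The sweeps in this case occupy disjoint time intervals, since $\sigma$ is in only one block at a time. So there are at most $\ell P(\sigma)/n$ of them. □

## 5. A Lower Bound for Biased Cycles

For $C(n,b)$, Theorem 1.1 gives a lower bound of order $\sqrt b$. To do better, the taskmaster postpones the recall and leads the scheduler away for a random distance. The distribution of this distance makes turning back equally costly at every point.

PROOF OF THE LOWER BOUND IN THEOREM 1.3. Put
$$B=b+1,\qquad r=\min\{B,\sqrt n\},\qquad q=r/B,\qquad \ell=\lfloor r^2/B\rfloor .$$
Since $2\le B\le n$, we have $q\le1$ and $1\le\ell\le\min\{B,\,n/B\}$. For $1\le t\le\ell$ it follows that
$$d(t,0)=\min\{bt,\ n-t\}=bt.$$

Choose $J\in\{1,\dots,\ell+1\}$ at random with $\Pr(J>t)=q/t$ for $1\le t\le\ell$. The trial from state 0 is as follows.

1. Issue $T^1$, which costs $qB$ at state 0, costs 0 at state 1, and is infinite elsewhere.
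2. For $t=2,\dots,\min\{J,\ell\}$, issue $T^t$, which is 0 at states $0$ and $t$ and infinite elsewhere.
3. Force state $J$ if $J\le\ell$. Force state 0 if $J=\ell+1$.

The reference schedule walks through $1,2,\dots,J$ if $J\le\ell$, and otherwise stays at 0. It satisfies
$$\mathbb EP=\frac{q^2B}{\ell},\qquad \mathbb EM\le\sum_{t=0}^{\ell-1}\Pr(J>t)\le1+q(1+\ln B).$$

We claim that the value of the trial is at least $qB$. Consider what a deterministic algorithm of finite expected cost does on $T^1\cdots T^\ell$. If it processes $T^1$ at 0, it pays $qB$. Otherwise let $t\le\ell$ be largest such that it processes $T^1,\dots,T^t$ in the states $1,\dots,t$. When $J>t$, its next move is to 0: by the choice of $t$ if $t<\ell$, and by force if $t=\ell$. It has then paid $t+bt=Bt$. This happens with probability $q/t$, which proves the claim.

By rotation there is such a trial from every state. For a $(w,w)$-competitive algorithm, Lemma 2.1 and the inequality $\ell\ge r^2/(2B)$ give
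$$\frac1w\ \le\ \frac q\ell+\frac1{qB}+\frac{1+\ln B}{B}\ \le\ \frac3r+\frac{1+\ln B}B\ \le\ 4\max\Big\{\frac1{\sqrt n},\ \frac{1+\ln B}{B}\Big\}.\qquad\square$$

## 6. Task Systems with Ratio $\Omega(\psi\log^2 n)$

We use the lower bound of Bubeck, Coester and Rabani in the form supplied by their construction.

**THEOREM 6.1** ([3, Section 4]). *For all sufficiently large $N$, there are a metric space $(V,\rho)$ with at most $N$ points, points $s,t$ with $\rho(s,t)=1$, and a trial from $s$ with the following properties. Its tasks take only the values $0$ and $\infty$, its last task forces $t$, its reference schedule always costs 1, and its value is $R=\Omega(\log^2N)$.*

The point is that the reference schedule follows a shortest path, and so always moves away from $s$. We make such motion cheap and motion toward $s$ expensive. Within one copy of $V$, this is only a rescaling and a change of accounting. It becomes a real asymmetry when copies are joined in a ring. (The same device, adding a closed but inexact 1-form to a symmetric length, is familiar in the geometry of Randers metrics [10].)

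PROOF OF THEOREM 1.4. Apply Theorem 6.1 with $N=\lfloor n/(k+1)\rfloor$. Delete all points $x$ with $\rho(s,x)+\rho(x,t)>1$. The reference schedules do not use them, and the value cannot decrease. The remaining space has diameter 1, because the lengths of the paths from $x$ to $y$ through $s$ and through $t$ add up to 2.

Let $h(x)=\rho(s,x)$, and give the arc from $x$ to $y$ the cost
$$e(x,y)=\frac{k+1}2\,\rho(x,y)-\frac{k-1}2\,\big(h(y)-h(x)\big).$$
These costs obey the triangle inequality, and $\rho\le e\le k\rho$. A walk from $s$ to $t$ of $\rho$-length $\lambda$ has $e$-cost
$$1+\frac{k+1}2(\lambda-1).\tag{6.1}$$

Arrange $k+1$ copies of $V$ in a ring, identifying the point $t$ of each copy with the point $s$ of the next. To bring the number of states up to $n$, attach extra states to one of these terminals by arcs of cost 1 in both directions. Let $d$ be the shortest path distance.

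Within each copy, $d=e$. Indeed, a shortest path between two points of a copy gains nothing by leaving and returning through the same terminal. If it returns through the other terminal, it crosses $k$ other copies at a cost of at least $k$, whereas $e\le k$.

Reversing an arc multiplies its cost by at most $k$, so $\psi(d)\le k$. Since $e(s,t)=1$ and $e(t,s)=k$, the closed walk through the terminals shows that $\psi(d)=k$.

From the terminal $s$ of any copy, run the trial of Theorem 6.1 in that copy, with all tasks infinite outside it. By (6.1), the reference schedule costs 1 and the value is at least $1+(k+1)(R-1)/2$. If $C$ is large enough, then $R\ge2$, and this value is $\Omega(k\log^2(n/k))$. Apply Lemma 2.1 with $U$ the set of terminals. □

## 7. Conclusion

The cycle offset ratio determines the randomized competitive ratio of every task system up to a quadratic gap and a factor of $\log^2n$. Both ends of this range are attained.

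That asymmetric costs can make an on-line problem harder has long been known from particular constructions. For example, Chrobak, Karloff, Payne and Vishwanathan [5] showed that no constant ratio is possible for the general asymmetric two-server problem. The lower bound of Theorem 1.1 differs in holding for each individual task system. In this respect it resembles the $\Omega(\log n)$ bound of [3] for all metrics.

The fickle taskmaster uses only tasks with at most two finite entries. For such tasks the characterization is independent of $n$. The 9-competitive algorithm of Papadimitriou and Yannakakis [9] for layered graphs of width two can replace [4] in Section 3, so the ratio lies between $\frac12\sqrt\psi$ and $9(\psi+1)$.

The algorithm of Section 4 combines the thresholds of the nearly oblivious algorithms of [2] with exponential weights [8], whose use in task systems goes back to Blum and Burch [1]. Lemma 4.2 loses no multiplicative logarithm because each block has at most two neighbors.

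Several questions are left open. We do not know a parameter that locates the ratio of each system between $\sqrt\psi$ and $\psi$ up to polylogarithmic factors. Theorem 1.3 does this only for biased cycles, and Theorem 1.2(iii) for two copies of a system. When $\psi=n^{1-o(1)}$, the worst case lies between $\Omega(\psi\log^2(n/\psi))$, in the range covered by Theorem 1.4, and $O(\psi\log^2n)$.

Finally, we do not know whether every task system has ratio $\Omega(\log n)$. A $w$-competitive algorithm for $(S,d)$ is $(\psi+1)w$-competitive for the metric $D$, and $\psi+1\le4w^2$. Together with the bound of [3] for all metrics, this gives $\bar w(S,d)=\Omega((\log n)^{1/3})$ for every task system.
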